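# On the Least Edge Probability for $k$-Robustness in General Random Intersection Graphs, for $1\ll k\ll n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a general random intersection graph, each of $n$ nodes draws a random set of objects whose size follows a prescribed distribution, and nodes with intersecting sets are adjacent. Zhao, Yağan and Gligor found the threshold for $k$-robustness when $k$ is fixed and the set sizes are large and almost equal. We determine how far the threshold can be lowered when the pool size and the size distribution are unrestricted, assuming $k\to\infty$, $k=o(n)$ and $k/\ln n\to\kappa\in[0,\infty]$.

The least edge probability that gives $k$-robustness with high probability is $(c^*(\kappa)+o(1))k/n$, for an explicit function $c^*$. It equals $2$ for $\kappa\le 1/(1-\ln 2)$ and then decreases to $3/2$. For $\kappa=\infty$, almost equal sizes need average degree $(2-o(1))k$, so unequal sizes improve robustness by a factor of $4/3$ and no more. The optimal limiting distribution in this case is unique up to scale: it has density $\frac23w^{-3}$ on $[\frac23,2]$ and an atom of mass $\frac13$ at $1$. For $\kappa>1/(1-\ln2)$, we also show that allowing a small relative variance $\sigma^2$ lowers the best constant from $2$ to $2-(6\sigma^2)^{1/3}+O(\sigma)$.

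## I. Introduction

### A. Background

The general random intersection graph $G(n,P_n,\mathcal D_n)$ of [1], [2] has a set $\mathcal V_n$ of $n$ nodes and a pool of $P_n$ objects. Each node $v$ independently samples a size from a distribution $\mathcal D_n$ on $\{0,\dots,P_n\}$, and then a uniformly random object set $S_v$ of that size. Distinct nodes $v,w$ are adjacent when $S_v\cap S_w\neq\emptyset$. The uniform and binomial random intersection graphs are special cases.

We write $X_n$ for a random variable with law $\mathcal D_n$, and $q_n$ for the probability that two given nodes are adjacent.

### B. Applications to Key Predistribution and Consensus

When the objects are cryptographic keys, the edges are the secure links created by random key predistribution [3]. Such a network can reach consensus by a local rule, despite up to $f$ adversaries in each benign node's neighborhood, if it is $(2f+1)$-robust [4], [5]. The designer chooses $P_n$ and $\mathcal D_n$, so it matters which choice gives the most robustness for a given number of links.

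### C. Problem Formulation

**Definition 1 ($k$-Robustness [4]).** A non-empty set $A$ of nodes is *closed* if every node of $A$ has fewer than $k$ neighbors outside $A$. A graph is *$k$-robust* if it has no two disjoint closed sets.

Zhao, Yağan and Gligor [1, Theorem 6] take $k$ fixed and assume
$$\mathbb E[X_n]=\Omega\big((\ln n)^3\big),\qquad \mathrm{Var}[X_n]=o\Big(\frac{\{\mathbb E[X_n]\}^2}{n(\ln n)^2}\Big).\tag{1}$$
They show that the graph then has the same threshold for $k$-robustness as an Erdős–Rényi graph. Their variance condition keeps the model close to the uniform one.

We ask what can be gained by dropping (1). Over all $P_n$ and $\mathcal D_n$, how small can $q_n$ be if the graph is to be $k$-robust, and which distributions are best?

### D. Related Work

For fixed $k$, robustness thresholds are known for Erdős–Rényi graphs [6], for the random intersection graphs of [1], and for composite random key graphs [7]. Sood, Elumar and Yağan [8] show that random $K$-out graphs are $k$-robust at average degree about $4k$.

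Yağan [9] and Zhao [10] go beyond (1) for connectivity, with finitely many size classes in fixed proportions. Their thresholds are governed by the class with the smallest sets, so unequal sizes bring no gain at a given edge probability.

For deterministic graphs, Stiebitz's partition theorem [11] implies that a $k$-robust regular graph has degree at least $2k-2$. Lee and Panagou [12] find the least number of edges when $k=\lceil n/2\rceil$. We know of no earlier work that optimizes robustness over $\mathcal D_n$.

Two of our tools are adapted from elsewhere. We describe graph sequences by a limiting kernel, as in the theory of inhomogeneous random graphs [13]. We also build closed sets by repeatedly deleting atypical nodes, as Alon and Kahale do in [14].

### E. Contributions and Organization

For $k\to\infty$ with $k=o(n)$ and $k/\ln n\to\kappa$, we prove the following.

i) A lower bound on $q_n$ for every pool size and size distribution, and constructions that match it to first order.

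ii) For $\kappa>1/(1-\ln 2)$, uniqueness of the optimal limiting distribution, and a cube-root law for the gain from a small variance.

iii) For $\kappa>0$, a zero–one law for sizes obtained by scaling up any fixed distribution that is bounded away from $0$ and $\infty$.

Section II states the results, and Section III gives examples. Section IV presents auxiliary lemmas. The theorems are proved in Sections V–VII and the lemmas in Section VIII. Section IX concludes.

## II. The Results

**Throughout the paper**, $k=k_n$ is an integer with
$$k\to\infty,\qquad k=o(n),\qquad k/\ln n\to\kappa\in[0,\infty].\tag{2}$$
"Whp" means with probability tending to $1$. We measure density by
$$c_n=nq_n/k,$$
which is asymptotically the expected degree divided by $k$.

The function $\psi(y)=1/y-1+\ln y$ decreases from $\infty$ to $0$ on $(0,1]$. Let $\tau$ solve $\kappa\psi(\tau)=1$, with $\tau=0$ if $\kappa=0$ and $\tau=1$ if $\kappa=\infty$. Thus $\tau>1/2$ exactly when $\kappa>1/(1-\ln2)$. Put
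$$\rho(\theta)=\begin{cases}\frac12+(1-\theta)(2\theta-1),&\frac12\le\theta\le\frac23,\\[2pt] \frac23-\frac12(1-\theta)^2,&\frac23\le\theta\le1,\end{cases}
\qquad c^*(\kappa)=\frac1{\rho(\max\{\tau,\frac12\})}.$$
The function $\rho$ increases strictly from $1/2$ to $2/3$.

### A. The Least Edge Probability

**Theorem 1.** *For any $P_n$ and $\mathcal D_n$, if $\limsup c_n<c^*(\kappa)$, then whp $G(n,P_n,\mathcal D_n)$ is not $k$-robust.*

To describe the constructions, call a bounded random variable $W$ a *profile* if $\mathbb E[W]=1$ and its essential infimum $w_-$ is positive. A *graph with profile $W$ and density $c>0$* is $G(n,P_n,\mathcal D_n)$ with
$$X_n=\lceil\mu_nW\rceil,\qquad P_n\sim\frac{n\mu_n^2}{ck},\tag{3}$$
where $\mu_n\to\infty$ at any rate. Such a graph has $c_n\to c$, by Fact 1 below.

For $b\in[0,\frac12]$, let $Y_b$ have density $1$ on $[b,1]$ and an atom of mass $b$ at $1-b$. For $\theta\in[\frac12,1]$, put
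$$b_\theta=\max\{\tfrac13,1-\theta\},\qquad U_\theta=\min\{Y_{b_\theta},\theta\}.$$
Integration gives $\mathbb E[U_\theta]=\theta-\theta^2/2+b_\theta-3b_\theta^2/2=\rho(\theta)$. We can therefore define a profile $W_\theta$ by
$$\mathbb E[f(W_\theta)]=\mathbb E\Big[\frac{U_\theta}{\rho(\theta)}\,f\Big(\frac{\rho(\theta)}{U_\theta}\Big)\Big]\quad\text{for bounded measurable }f.\tag{4}$$
Here $W_{1/2}\equiv1$. At the other end, $W_1$ has density $\frac23w^{-3}$ on $[\frac23,2]$ and an atom of mass $\frac13$ at $1$.

**Theorem 2.** *For every $c>c^*(\kappa)$, there are $P_n$ and $\mathcal D_n$ with $c_n\to c$ such that whp $G(n,P_n,\mathcal D_n)$ is $k$-robust. If $\tau\ge1/2$, any graph with profile $W_\tau$ and density $c$ has this property.*

### B. Uniqueness of the Optimal Distribution

A diagonal argument applied to Theorem 2 gives graphs that are $k$-robust whp and have $c_n\to c^*(\kappa)$. For $\tau>1/2$, their limiting size distribution is forced.

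**Theorem 3.** *Let $\tau>1/2$. Suppose that $c_n\to c^*(\kappa)$ and that $G(n,P_n,\mathcal D_n)$ is $k$-robust with probability bounded away from $0$. Then $X_n/\sqrt{q_nP_n}$ converges in distribution to $W_\tau$.*

### C. The Gain from a Small Variance

For a constant $\sigma\ge0$, consider the condition
$$\mathrm{Var}[X_n]\le(\sigma^2+o(1))\{\mathbb E[X_n]\}^2.\tag{5}$$

**Theorem 4.**

*(a) If (5) holds and $\limsup c_n<2-(6\sigma^2)^{1/3}-\sqrt2\,\sigma$, then whp $G(n,P_n,\mathcal D_n)$ is not $k$-robust.*

*(b) Let $\tau>1/2$. For all sufficiently small $\sigma>0$, there are $P_n$ and $\mathcal D_n$ satisfying (5), with $\lim c_n=2-(6\sigma^2)^{1/3}+O(\sigma^{4/3})$, such that whp $G(n,P_n,\mathcal D_n)$ is $k$-robust.*

Part (a) with $\sigma=0$ shows that every model satisfying (1) needs $c_n\ge2-o(1)$.

### D. A Zero–One Law for Each Profile

For a profile $W$, let $M(y)=\mathbb E[W\mathbf 1\{W\le y\}]$. Call $r>0$ *admissible* if there are $0<b\le a<1$ with
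$$M\Big(\frac r{1-b}\Big)\ge b,\qquad M\Big(\frac r{1-a}\Big)\ge a+b.\tag{6}$$
Let $\beta(W)$ be the infimum of the admissible $r$. In the proof, $a$ and $b$ are the shares of the total set size held by two disjoint closed sets.

**Theorem 5.** *Let $\kappa>0$. For a graph $G$ with profile $W$ and density $c$,*
$$\lim_{n\to\infty}\mathbb P[G\text{ is }k\text{-robust}]=\begin{cases}0,&\text{if }c\cdot\min\{\tau w_-,\beta(W)\}<1,\\ 1,&\text{if }c\cdot\min\{\tau w_-,\beta(W)\}>1.\end{cases}$$

### E. A Discussion of Parameter Conditions

The scaling parameter in [1] is $\{\mathbb E[X_n]\}^2/P_n$. It is always at least $q_n$, and it is asymptotic to $q_n$ under (3). For $\tau\ge1/2$, its least possible value is therefore also $(c^*(\kappa)+o(1))k/n$.

For $\tau<1/2$, our construction gives a few nodes the entire pool. When $0<\tau<1/2$, no profile can match it, since Theorem 5 requires $c\ge1/\tau>2$.

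Our thresholds are first-order, and we do not determine the width of the transition as [1] does for fixed $k$. The theorems do not cover bounded $k$ or $k=\Theta(n)$. The lower bound concerns random intersection graphs and not arbitrary graphs.

## III. Numerical Examples

The following values are computed from the formulas above.

| $\kappa$ | $\le 1/(1-\ln2)\approx3.26$ | $5$ | $1/\psi(2/3)\approx10.58$ | $50$ | $\infty$ |
|---|---|---|---|---|---|
| $\tau$ | $\le1/2$ | $0.564$ | $2/3$ | $0.824$ | $1$ |
| $c^*(\kappa)$ | $2$ | $1.80$ | $18/11$ | $1.54$ | $3/2$ |

For equal sizes, $\beta(W)=1/2$, so the critical density in Theorem 5 is $\max\{2,1/\tau\}$.

Two sizes already do better. Let $W$ equal $0.9$ with probability $5/6$ and $1.5$ otherwise. If $r<9/16$, the first inequality in (6) forces $b>3/8$. The second then forces $a>5/8$, which is impossible because $a+b\le1$. On the other hand, $r=9/16$ is admissible with $(a,b)=(5/8,3/8)$. The critical density is thus $16/9$ whenever $\tau\ge5/8$.

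## IV. Auxiliary Lemmas

### A. Standard Facts

Let $\pi(x,y)$ be the probability that a uniformly random $y$-subset of the pool meets a fixed $x$-subset. It is symmetric and nondecreasing in each argument.

**Fact 1.** $1-e^{-xy/P_n}\le\pi(x,y)\le xy/P_n$.

**Fact 2 (Chernoff bounds [15]).** A binomial variable with mean $\lambda$ is at most $j\in(0,\lambda]$ with probability at most $e^{-j\psi(j/\lambda)}$. Let $Z$ be a sum of independent variables in $[0,L]$, or the sum of a sample without replacement from numbers in $[0,L]$. If $\mathbb E[Z]\le\lambda$ and $z>0$, then $\mathbb P[Z\ge z]\le(e\lambda/z)^{z/L}$.

**Fact 3 ([16]).** The membership indicators of independent uniformly random subsets of given sizes are negatively associated. In particular, two nonincreasing functions of disjoint families of these indicators have covariance at most $0$.

**Fact 4 ([17]).** A sum of independent Bernoulli variables with parameters $p_i$ is within total variation distance $\sum p_i^2$ of the Poisson law with the same mean.

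### B. Limits of General Random Intersection Graphs

Give the nodes independent uniform *marks* $t_v\in(0,1)$, and let $|S_v|=x_n(t_v)$, where $x_n$ is the nondecreasing quantile function of $\mathcal D_n$. Define
$$Q_n(s,t)=\frac nk\,\pi(x_n(s),x_n(t)),\qquad d_n(t)=\int_0^1Q_n(s,t)\,ds,\qquad \varphi_n(t)=x_n(t)\sqrt{\frac n{kP_n}}.$$
Then $\int d_n=c_n$. Unless indicated otherwise, integrals are over $(0,1)$ with Lebesgue measure.

**Lemma 1.** *Suppose $c_n\to c<\infty$ along a sequence of $n$. Along a subsequence, $\varphi_n\to\varphi$, $d_n\to d$ and $Q_n(s,t)\to\varphi(s)\varphi(t)$ pointwise. For each $T<1$, these functions are uniformly bounded for arguments in $(0,T]$. Moreover, $m=\int\varphi$ is finite, $h=d-m\varphi$ is nonnegative, and*
$$c\ge m^2+2\int h.\tag{7}$$

The function $h$ records neighbors among the vanishing fraction of nodes with the largest sets. It lets us treat distributions with arbitrary tails.

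We call $(c,\varphi,h)$ a *limit* of the model. A limit is *viable* if the probability of $k$-robustness is bounded away from $0$ along its subsequence.

### C. Two Obstructions to Robustness

The first obstruction is a node of small degree.

**Lemma 2.** *A viable limit satisfies $1-h\le\tau m\varphi$ almost everywhere.*

The second comes from sets of marks that are closed in expectation.

**Lemma 3.** *Fix a limit, $T<1$ and $\delta>0$. Let $I\subset(0,T)$ have positive measure and satisfy*
$$d(t)-\varphi(t)\int_I\varphi\le1-3\delta\quad\text{for all }t\in I.$$
*Then, along the subsequence, whp there is a closed set whose nodes all have marks in $I$.*

### D. An Extremal Inequality

Let $\nu$ be an atomless probability measure on $(0,1)$, and let $u$ be measurable. A *splitting pair* consists of disjoint sets $I_1,I_2$ of positive $\nu$-measure such that $\operatorname{ess\,inf}_{I_j}u>1-\nu(I_j)$ for $j=1,2$.

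**Lemma 4.** *Let $\theta\in[\frac12,1]$. Suppose that $0\le u\le\theta$ holds $\nu$-almost everywhere and that there is no splitting pair. Then, under $\nu$, $u$ is stochastically dominated by $\min\{Y_b,\theta\}$ for some $b\in[0,\frac12]$. Moreover, $\int u\,d\nu\le\rho(\theta)$, with equality only if $u$ has the law of $U_\theta$.*

## V. Establishing Theorems 1 and 3

### A. The Proof of Theorem 1

Write $c^*=c^*(\kappa)$. If the theorem fails, Lemma 1 gives a viable limit with $c<c^*$. We show that every viable limit has $c\ge c^*$.

Suppose first that $m>0$. Define
$$d\nu=\frac{\varphi}{m}\,dt,\qquad u=\frac{(1-h)_+}{m\varphi}\quad\text{on }\{\varphi>0\}.\tag{8}$$
By Lemma 2, $u\le\tau$ almost everywhere on $\{\varphi>0\}$, and $h\ge1$ almost everywhere on $\{\varphi=0\}$. Hence
$$m^2\int u\,d\nu=\int(1-h)_+.\tag{9}$$

**Claim 1.** *For a viable limit with $m>0$, the pair $(\nu,u)$ in (8) has no splitting pair.*

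*Proof.* Suppose there is one. After removing null sets, we have $u\ge1-\nu(I_j)+2\varepsilon$ on $I_j$ for some $\varepsilon>0$. Intersect both sets with $\{t<1-\eta:\varphi(t)\ge\eta\}$. For small $\eta>0$, each keeps positive measure and loses $\nu$-measure at most $\varepsilon$.

The new sets satisfy $u\ge1-\nu(I_j)+\varepsilon>0$. On $I_j$, therefore,
$$d-\varphi\int_{I_j}\varphi=h+m\varphi\,(1-\nu(I_j))\le h+m\varphi\,(u-\varepsilon)\le1-\varepsilon m\eta.$$
Lemma 3 gives two disjoint closed sets whp, contradicting viability. ∎

Lemma 4 with $\theta=\max\{\tau,\frac12\}$, together with (9), yields $m^2\ge c^*\int(1-h)_+$. This also holds when $m=0$, since then $h\ge1$ almost everywhere by Lemma 2. Using (7) and $c^*\le2$, we obtain
$$c\ \ge\ m^2+2\int h\ \ge\ c^*\int(1-h)_++2\int h\ \ge\ c^*+(2-c^*)\int h\ \ge\ c^*.\tag{10}$$
This proves Theorem 1. ∎

### B. The Proof of Theorem 3

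Every subsequence has a further subsequence with a viable limit, and this limit has $c=c^*<2$. Equality holds throughout (10). Writing $\rho=\rho(\tau)$, we get $h=0$ almost everywhere and $m^2=c=1/\rho$.

Lemma 2 now gives $\varphi>0$ almost everywhere, and (9) gives $\int u\,d\nu=\rho$. By Lemma 4, $u$ has the law of $U_\tau$ under $\nu$.

Since $u=1/(m\varphi)$, we have almost everywhere
$$\frac{x_n(t)}{\sqrt{q_nP_n}}=\frac{\varphi_n(t)}{\sqrt{c_n}}\longrightarrow\frac{\varphi(t)}m=\frac\rho{u(t)},\qquad dt=\frac u\rho\,d\nu.$$
By (4), the limit has the law of $W_\tau$ when $t$ is uniform. This law does not depend on the subsequence, so the whole sequence converges to it. ∎

## VI. The Proof of Theorem 5

### A. The Zero-Law

Let $w(t)$ be the quantile function of $W$. Any limit has $\varphi=\sqrt c\,w$ and $m=\sqrt c$, so $h=0$ almost everywhere by (7). In (8), we get $d\nu=w\,dt$ and $u=1/(cw)$.

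Suppose the limit is viable. Lemma 2 gives $c\tau w_-\ge1$.

If some $r<1/c$ were admissible, then by (6) we could choose
$$I_1\subset\{w\le r/(1-b)\},\qquad I_2\subset\{w\le r/(1-a)\}\setminus I_1$$
with $\nu(I_1)=b$ and $\nu(I_2)=a$. On $I_j$ we would have $u\ge(1-\nu(I_j))/(cr)$, contradicting Claim 1. Hence $c\beta(W)\ge1$ as well, which proves the zero-law.

### B. The One-Law

Assume $c\tau w_->1$ and $c\beta(W)>1$. Write $|S_v|=\lceil\mu_nW_v\rceil$ with independent copies $W_v$ of $W$. All sizes are at most some $\bar x$ with $\bar x^2/P_n\le C_1k/n$, where $C_1$ is a constant. Since $\kappa>0$, we have $k=\Omega(\ln n)$.

**Step 1: degrees and holders.** Given $W_v$ and $S_v$, the degree of $v$ is binomial with mean $(cW_v+o(1))k$, uniformly in $W_v$. Fix $\varepsilon>0$ such that $y=(1+3\varepsilon)/(cw_-)<\tau$.

By Fact 2, the degree is at most $(1+2\varepsilon)k$ with probability at most $e^{-k\psi(y)}$. This is $o(1/n)$ because $\kappa\psi(y)>1$. Using also the upper tail, we find a constant $C_2$ such that whp
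$$(1+2\varepsilon)k\le\deg v\le C_2k\quad\text{for all }v.\tag{11}$$

The number of holders of a given object is binomial with mean $\ell\sim ck/\mu_n=o(k)$. Note that $P_n(\ell/k)^2=O(n)$. For fixed $\xi>0$, the probability that some object has at least $\xi k$ holders is therefore at most
$$P_n\Big(\frac{e\ell}{\xi k}\Big)^{\xi k}=O(n)\Big(\frac{e\ell}{\xi k}\Big)^{\xi k-2}\to0.$$
So there is a sequence $1\le L=o(k)$ such that whp every object has at most $L$ holders.

**Step 2: small sets are not closed.** Put $\eta=\min\{\frac12,(\varepsilon/(2eC_1))^2\}$. Condition on the sizes, fix a set $A$ of $f\le\eta n$ nodes, and reveal their object sets in a fixed order. For $v\in A$, let
$$B_v=\sum_{o\in S_v}\min\{L,\ \text{number of earlier holders of }o\text{ in }A\}.$$
If every object has at most $L$ holders, then $v$ has at most $B_v$ earlier neighbors in $A$.

Given the past, $B_v$ has mean at most $f\bar x^2/P_n\le C_1kf/n$. By Fact 2, the conditional probability that $B_v\ge\varepsilon k/2$ is at most
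$$\Big(\frac{2eC_1f}{\varepsilon n}\Big)^{\varepsilon k/(2L)}\le\Big(\frac fn\Big)^{N},\qquad N=\frac{\varepsilon k}{4L}\to\infty.$$
The probability that this happens for at least $\varepsilon f/(2C_2)$ nodes of $A$ is at most $2^f(f/n)^{N\varepsilon f/(2C_2)}$. Summing over all $A$ gives at most
$$\sum_{1\le f\le\eta n}\Big[2e\,(f/n)^{N\varepsilon/(2C_2)-1}\Big]^f\to0.$$

Hence, by the upper bound in (11), whp every such $A$ spans at most $f\cdot\frac{\varepsilon k}2+\frac{\varepsilon f}{2C_2}\cdot C_2k=\varepsilon kf$ edges. Some node of $A$ then has at most $2\varepsilon k$ neighbors in $A$, and so at least $k$ outside. Thus whp every closed set has more than $\eta n$ nodes.

**Step 3: edges between sets.** Write $x(F)=\sum_{v\in F}|S_v|$, and let $e(F,R)$ count the edges between $F$ and $R$. We show that whp, uniformly over disjoint sets $F,R$,
$$e(F,R)\ge x(F)x(R)/P_n-o(kn).\tag{12}$$

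Fix $F$ and $R$. Condition on all sizes and on the object sets of $F$, assuming that no object has more than $L$ holders in $F$. For $w\in R$, let $Z_w$ be the number of neighbors of $w$ in $F$. These variables are independent.

Put $\lambda_w=|S_w|x(F)/P_n\le C_1k$. Fact 1 gives $\mathbb E[Z_w]\ge(1-o(1))\lambda_w$. Also $Z_w\le\sum_{v\in F}|S_v\cap S_w|$. The right side is the sum of a sample without replacement from numbers in $[0,L]$, with mean $\lambda_w$, so its variance is at most $L\lambda_w$. Therefore $\mathbb E[Z_w^2]\le\lambda_w^2+L\lambda_w$, and
$$\mathbb E[(Z_w-\lambda_w)^2]\le L\lambda_w+o(\lambda_w^2)=o(k^2).$$

For fixed $\xi>0$, it follows that $\mathbb P[Z_w<\lambda_w-\xi k]\le p_n$, where $p_n\to0$ does not depend on $F$, $R$ or the conditioning. This event occurs for at least $\xi n$ nodes with probability at most $2^np_n^{\xi n}=o(3^{-n})$. Otherwise
$$e(F,R)\ge\sum_{w\in R}\lambda_w-(1+C_1)\xi kn.$$
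There are at most $3^n$ pairs $(F,R)$, and $\xi$ is arbitrary. This proves (12).

**Step 4: no two disjoint closed sets.** Define the *mass* of $A$ as $n^{-1}\sum_{v\in A}W_v$. By the Glivenko–Cantelli theorem and boundedness of $W$, whp the mass of $\{v:W_v\le z\}$ is $M(z)+o(1)$ uniformly in $z$. Assume this and the conclusions of Steps 2 and 3.

Fix $r$ with $1/c<r<\beta(W)$. For a closed set $A$ of mass $a$, let $A^+=\{v\in A:(1-a)W_v>r\}$. By (12),
$$k|A^+|\ \ge\ e(A^+,\mathcal V_n\setminus A)\ \ge\ ck(1-a)\sum_{v\in A^+}W_v-o(kn)\ \ge\ crk|A^+|-o(kn).$$
Since $cr>1$, we get $|A^+|=o(n)$, uniformly in $A$.

Suppose $A$ and $B$ are disjoint closed sets with masses $a\ge b$. We have $b\ge\eta w_-$ and $a+b\le1+o(1)$. For large $n$, the numbers $b$, $1-a$ and $1-b$ are thus all at least $b_0=\eta w_-/2$.

All but $o(n)$ nodes of $B$ have $W_v\le r/(1-b)$. All but $o(n)$ nodes of $A\cup B$ have $W_v\le r/(1-a)$. For fixed $\xi\in(0,b_0)$ and large $n$, therefore,
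$$M\Big(\frac r{1-b}\Big)\ge b-\xi,\qquad M\Big(\frac r{1-a}\Big)\ge a+b-2\xi.$$
It follows that $r(1+\xi/b_0)$ satisfies (6) with the pair $(a-\xi,b-\xi)$. For small $\xi$, this number is less than $\beta(W)$, a contradiction. ∎

## VII. Establishing Theorems 2 and 4

### A. The Proof of Theorem 2

**Claim 2.** *If $\frac12\le\theta\le\tau$ and $c>1/\rho(\theta)$, then a graph with profile $W_\theta$ and density $c$ is $k$-robust whp.*

*Proof.* Write $\rho=\rho(\theta)$. The essential infimum of $W_\theta$ is $\rho/\theta$, so $\tau w_-\ge\rho$. By Theorem 5, it suffices to show that no $r<\rho$ is admissible.

Equation (4) gives $M(y)=\mathbb P[U_\theta\ge\rho/y]$. Let $r<\rho$ and $s\in(0,1)$, and put $z=\rho(1-s)/r>1-s$. Then
$$M\Big(\frac r{1-s}\Big)\le\mathbb P[Y_{b_\theta}\ge z]\le(1-z)_++b_\theta\mathbf 1\{z\le1-b_\theta\}<s+b_\theta\mathbf 1\{s>b_\theta\}.$$
Taking $s=b$, the first inequality in (6) forces $b>b_\theta$. Taking $s=a$ then gives $M(r/(1-a))<a+b_\theta<a+b$, so the second inequality fails. ∎

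For $\tau\ge1/2$, Theorem 2 is Claim 2 with $\theta=\tau$.

For $\tau<1/2$, we have $c>2$. Take $P_n=n$, and let $X_n=n$ with probability $p=ck/(2n)$ and $X_n=1$ otherwise. Then $q_n=2p-p^2+(1-p)^2/n\sim ck/n$. Whp at least $k$ nodes hold the entire pool, and these are adjacent to all other nodes.

Consider a non-empty set of at most $n/2$ nodes. If it contains such a node, that node has at least $n/2\ge k$ outside neighbors. If it contains none, each of its nodes has at least $k$ outside neighbors. So every closed set has more than $n/2$ nodes, and the graph is $k$-robust. ∎

### B. The Proof of Theorem 4

**Part (a).** Take a viable limit with $c<2$. We must show that $2-c\le(6\sigma^2)^{1/3}+\sqrt2\,\sigma$.

Let $m_n=\int\varphi_n$. By (5), $\int\varphi_n^2\le(1+\sigma^2+o(1))m_n^2$. For $T$ close to $1$, the Cauchy–Schwarz inequality gives $m_n\le\varphi_n(T)+m_n/2$. Hence $m_n$ is bounded, and $\varphi_n$ is bounded in $L^2$. Uniform integrability and Fatou's lemma yield
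$$m_n\to m,\qquad\int\varphi^2\le(1+\sigma^2)m^2.$$
Fact 1 gives $d_n\le m_n\varphi_n$, so $h=0$. By Lemma 2, $\varphi>0$ almost everywhere.

Use $(\nu,u)$ from (8), and put $r=\int u\,d\nu=1/m^2$. Then $\frac12<1/c\le r\le1$. Moreover, $\int u^{-1}d\nu=\int\varphi^2\le(1+\sigma^2)/r$. By Claim 1 and Lemma 4, there is $b\in[0,\frac12]$ such that
$$\mathbb E[(r-Y_b)_+^2]\le\int(r-u)_+^2\,d\nu\le r\int\frac{(u-r)^2}u\,d\nu=r\Big(r^2\int\frac{d\nu}u-r\Big)\le r^2\sigma^2.$$

We bound the left side from below in two ways. The density of $Y_b$ on $[b,r]$ contributes $(r-b)^3/3$. The event $Y_b\le1-b$ has probability at least $\frac12$, so it contributes at least $(r-1+b)_+^2/2$. Thus
$$r-b\le(3r^2\sigma^2)^{1/3},\qquad r-1+b\le\sqrt2\,r\sigma.$$
Adding these inequalities and dividing by $r>\frac12$ gives
$$2-c\le2-1/r\le(6\sigma^2)^{1/3}+\sqrt2\,\sigma.$$

**Part (b).** Take $\theta=\frac12+\eta\le\min\{\tau,\frac23\}$. Then $U_\theta$ has density $1$ on $[\frac12-\eta,\frac12+\eta]$ and an atom of mass $1-2\eta$ at $\theta$. Its mean is $\rho=\frac12+\eta-2\eta^2$. By (4),
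$$\mathrm{Var}[W_\theta]=\frac1\rho\,\mathbb E\Big[\frac{(U_\theta-\rho)^2}{U_\theta}\Big]=\frac{32}3\eta^3+O(\eta^4),\qquad\frac1\rho=2-4\eta+O(\eta^2).$$
For small $\sigma$, continuity lets us choose a small $\eta$ with $\mathrm{Var}[W_\theta]=\sigma^2$. Then $4\eta=(6\sigma^2)^{1/3}+O(\sigma^{4/3})$, and the sizes in (3) satisfy (5). Claim 2 with $c=1/\rho+\eta^2$ completes the proof. ∎

## VIII. Establishing Lemmas in Section IV

### A. The Proof of Lemma 1

For $T<1$, monotonicity gives $(1-T)^2Q_n(T,T)\le c_n$ and $(1-T)d_n(T)\le c_n$. In particular, $\pi(x_n(T),x_n(T))=O(k/n)=o(1)$.

By Fact 1, $x_n(T)^2/P_n\to0$. Hence $Q_n(s,t)=(1+o(1))\varphi_n(s)\varphi_n(t)$ uniformly on $(0,T]^2$, and all three functions are bounded there. Since $\varphi_n$ and $d_n$ are nondecreasing, Helly's selection theorem gives the pointwise limits.

Let $m_T=\int_0^T\varphi$. Bounded convergence gives $d\ge m_T\varphi$. Integrating $Q_n$ over $\{\min(s,t)\le T\}$ and passing to the limit, we obtain
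$$c\ge2\int_0^Td-m_T^2\ge m_T^2.$$
Letting $T\to1$ shows that $m<\infty$, that $h\ge0$, and that $c\ge2\int d-m^2=m^2+2\int h$. ∎

### B. The Proof of Lemma 2

Suppose $h+\tau m\varphi<1$ on a set of positive measure. We show that whp some node $v$ has degree less than $k$. Since $k\ge2$, both $\{v\}$ and its complement are then closed, contradicting viability. We write $|J|$ for the measure of a set $J$ of marks.

**Case $\kappa=\infty$.** Here $d<1$ on a set $J$ of positive measure. A node with mark $t\in J$ has a binomial degree with mean $(d(t)+o(1))k$. By Chebyshev's inequality and dominated convergence, the expected number of nodes with mark in $J$ and degree at least $k$ is $o(n)$. Whp at least $|J|n/2$ nodes have marks in $J$, so whp one of them has degree less than $k$.

**Case $\kappa<\infty$.** As $T\uparrow1$ and $y\downarrow\tau$, the function $d-(1-y)m_T\varphi$ decreases to $h+\tau m\varphi$. We can therefore fix $T<1$, $y\in(\tau,1)$, $\delta>0$ and a set $J\subset(0,T)$ of positive measure such that
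$$(d-m_T\varphi)+y\,m_T\varphi\le1-3\delta\quad\text{on }J.\tag{13}$$
Choose $\gamma,\gamma'$ with $\kappa\psi(y)<\gamma<\gamma'<1$. Call the first $N=\lfloor n^{\gamma'}\rfloor$ nodes *test nodes*.

For a test node $v$, let $\Lambda_v$ be the sum of $\pi(|S_v|,|S_w|)$ over non-test nodes $w$ with $t_w\le T$. Let $H_v$ be the same sum over non-test nodes with $t_w>T$.

Given $t_v=t\in J$, the quantity $H_v+y\Lambda_v$ is a sum of independent variables in $[0,1]$. By (13), its mean is at most $(1-3\delta+o(1))k$. So, with probability $1-o(1)$,
$$H_v+y\Lambda_v\le(1-2\delta)k.\tag{14}$$
Also, $v$ has a neighbor among the test nodes with probability $O(Nk/n)=o(1)$, since $k=O(\ln n)$.

Let $R$ be the set of test nodes that have marks in $J$, satisfy (14), and have no test neighbor. By dominated convergence and Markov's inequality, whp $|R|\ge|J|N/2$. Condition on all marks and on the object sets of the test nodes, assuming this bound.

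The degree of $v\in R$ is now the sum of two independent sums of independent Bernoulli variables, with means $H_v$ and $\Lambda_v$. The first sum is at most $H_v+\delta k$ with probability at least $1/2$, by Chebyshev's inequality.

The second sum has parameters $O(k/n)$. By Fact 4, it is within total variation distance $O(k^2/n)$ of a Poisson variable with mean $\Lambda_v$. By Stirling's formula and $y\Lambda_v\le k$, that variable equals $\lfloor y\Lambda_v\rfloor$ with probability at least
$$e^{-y\Lambda_v\psi(y)-O(\ln k)}\ge e^{-k\psi(y)-O(\ln k)}=n^{-\kappa\psi(y)-o(1)}.$$
Together with (14), this gives $\mathbb P[\deg v<k]\ge n^{-\gamma}$ for large $n$.

The sets $S_v$ for $v\in R$ are pairwise disjoint. The event $\deg v<k$ is nonincreasing in the indicators $\mathbf 1\{o\in S_w\}$ with $o\in S_v$ and $w$ a non-test node, and it depends on no others. By Fact 3, these events are pairwise nonpositively correlated. The number that occur thus has variance at most its mean. This mean is at least $|R|n^{-\gamma}\to\infty$, so whp one of them occurs. ∎

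### C. The Proof of Lemma 3

**Step 1: an almost closed set.** Let
$$I_n=\Big\{t\in I:\int_{(0,1)\setminus I}Q_n(s,t)\,ds\le1-2\delta\Big\}.$$
By Lemma 1, the measure of $I\setminus I_n$ tends to $0$. Since $Q_n$ is bounded on $(0,T]^2$, for large $n$ we have $\int_{(0,1)\setminus I_n}Q_n(s,t)\,ds\le1-\delta$ for every $t\in I_n$.

Let $A$ be the set of nodes with marks in $I_n$. Whp $|A|=\Omega(n)$. Given the mark and object set of a node of $A$, its number of neighbors outside $A$ is binomial with mean at most $(1-\delta)k$.

Let $F_0$ consist of the nodes of $A$ with at least $k-2$ neighbors outside $A$. The Chernoff bound gives $\mathbb E|F_0|\le ne^{-2\gamma k}$ for some constant $\gamma>0$. Also $\mathbb E\sum_{v\in A}(1+\deg v)^2=O(nk^2)$. By Markov's inequality, whp
$$|F_0|\le ne^{-\gamma k},\qquad\sum_{v\in A}(1+\deg v)^2\le nk^3.\tag{15}$$

For large $n$ with $k\ge(\ln n)^2$, (15) makes $F_0$ empty, and $A$ is closed. We may therefore assume $k<(\ln n)^2$. Put $f_0=\lfloor n/k^{20}\rfloor$, so that $f_0\to\infty$, $f_0=o(n)$ and $|F_0|<f_0$.

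Start with $F=F_0$. As long as some node of $A\setminus F$ has at least three neighbors in $F$, add one such node to $F$. When this process stops, every node of $A\setminus F$ has at most $(k-3)+2<k$ neighbors outside $A\setminus F$. It remains to show that whp the process stops before $|F|=f_0$.

**Step 2: small sets have few repeated objects.** For $B\subset A$, define
$$\mathrm{exc}(B)=\sum_{v\in B}|S_v|-\Big|\bigcup_{v\in B}S_v\Big|.$$
We claim that whp
$$\mathrm{exc}(B)\le\tfrac{13}{12}|B|\quad\text{for all }B\subset A\text{ with }|B|\le f_0.\tag{16}$$

Condition on the marks. The sizes in $A$ are at most $x=x_n(T)$. We have $x^2/P_n=O(k/n)$, and in particular $x\le P_n/2$.

Fix $B$ with $|B|=f$, and draw the objects of its nodes one at a time. There are at most $fx$ draws. Each repeats an object of an earlier node with conditional probability at most $2fx/P_n$, and $\mathrm{exc}(B)$ counts these repeats. For an integer $j\ge f$ and a suitable constant $C$,
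$$\mathbb P[\mathrm{exc}(B)\ge j]\le\binom{fx}j\Big(\frac{2fx}{P_n}\Big)^j\le\Big(\frac{Ckf}n\Big)^j.$$
So (16) fails with probability at most
$$\sum_{f=1}^{f_0}\Big[e(Ck)^{13/12}(f/n)^{1/12}\Big]^f.$$
The bracket is $O(k^{-7/12})$, so the sum tends to $0$.

**Step 3: the process stops.** Assume (15) and (16), and suppose the process reaches $|F|=f_0$. Stop it there. Order $F$ by time of addition, with $F_0$ first.

Call an object *shared* if it has at least two holders in $F$. Every node of $F\setminus F_0$ holds a shared object. Call such a node a *leaf* if it holds exactly one, and let $F'$ be $F$ without its leaves.

A leaf has at least three earlier neighbors, and they all hold its shared object. Hence none of the first three holders of any shared object is a leaf. This has two consequences:

- Every leaf has a neighbor in $F'$.
- A shared object with $j$ holders in $F$ has at least $\min\{j,3\}$ holders in $F'$.

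Let $n_o$ be the number of holders of $o$ in $F'$. Then
$$\mathrm{exc}(F')=\sum_{v\in F'}\sum_{o\in S_v}\Big(1-\frac1{n_o}\Big).$$
A node of $F'\setminus F_0$ holds at least two shared objects. If it holds three or more, it contributes at least $3/2$ to this sum. If it holds exactly two, one of them is held by at least two of its earlier neighbors and so has $n_o\ge3$. The node then contributes at least $\frac12+\frac23=\frac76$.

By (16), $\frac76(|F'|-|F_0|)\le\frac{13}{12}|F'|$, that is, $|F'|\le14|F_0|$. Since every leaf has a neighbor in $F'$, the Cauchy–Schwarz inequality and (15) give
$$f_0\le\sum_{v\in F'}(1+\deg v)\le\sqrt{14|F_0|\,nk^3}\le n\sqrt{14k^3e^{-\gamma k}}.$$
This contradicts $f_0\sim n/k^{20}$. ∎

### D. The Proof of Lemma 4

Let $N(z)=\nu(u>z)$, which is right-continuous. Let $b$ be the infimum of
$$E=\{s\in(0,\tfrac12]:N(1-s)>s\},$$
with $b=\frac12$ if $E$ is empty. We show that for $z\in[0,1]$,
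$$N(z)\le\min\{1,\ 1-z+b\,\mathbf 1\{z<1-b\}\}=\mathbb P[Y_b>z].\tag{17}$$

For $z\ge1-b$, this follows from the definition of $b$, right-continuity, and $N(1)=0$.

Suppose that $z<1-b$ and $N(z)>1-z+b$. Then $b<z<1-b$, so $b<\frac12$ and $E$ is non-empty. Choose $s\in E$ so close to $b$ that $N(z)>1-z+s$. By right-continuity, there is $\varepsilon>0$ with
$$N(1-s+\varepsilon)\ge s,\qquad N(z+\varepsilon)\ge1-z+s.$$
Since $\nu$ is atomless, we can choose $I_1\subset\{u>1-s+\varepsilon\}$ of measure $s$, and then $I_2\subset\{u>z+\varepsilon\}\setminus I_1$ of measure $1-z$. These form a splitting pair, a contradiction.

This proves (17). As $u\le\theta$, it follows that $u$ is stochastically dominated by $\min\{Y_b,\theta\}$. The latter has mean
$$\int_b^1\min\{y,\theta\}\,dy+b\min\{1-b,\theta\}.$$
On $[0,\frac12]$, the derivative of this expression in $b$ is $\theta-b>0$ for $b<1-\theta$, and $1-3b$ for $b>1-\theta$. Its unique maximum is therefore at $b_\theta$, where it equals $\rho(\theta)$.

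If $\int u\,d\nu=\rho(\theta)$, then $b=b_\theta$. Stochastic domination with equal means forces $u$ to have the law of $U_\theta$. ∎

## IX. Conclusion and Future Work

Under (2), the least edge probability at which a general random intersection graph can be $k$-robust whp is $(c^*(\kappa)+o(1))k/n$. When $\kappa>1/(1-\ln2)$, every model satisfying (1) falls short of this optimum, and the best limiting size distribution is the profile $W_\tau$.

We leave open the width of the transition for the optimal profile, the best distribution when set sizes are bounded by a constant, and the range $k=\Theta(n)$.
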